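# Optimal Mean Estimation in Kernelized Discriminant Analysis with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The error bounds of Jin, Zhang, and Molstad (2025) for kernelized discriminant analysis assume that the precision matrix is known and well conditioned. We remove both assumptions. First, we propose a convex estimator whose error bound holds for every covariance matrix. Its in-sample bound is never larger than theirs, up to an absolute constant, and can be smaller by an unbounded factor. Second, we determine the optimal error, including its leading constant, when the predictors greatly outnumber the observations and the eigenvectors of the covariance are generic. The optimal error is a white noise error multiplied by an explicit function of the eigenvalues and the residual degrees of freedom. Our upper and lower bounds hold for every spectrum, with no factor model or eigengap, and differ only by arbitrarily small relative changes in the error and the degrees of freedom. If the eigenvalues decay as $i^{-a}$ with $a>1$, the optimal squared error scales as $n^{-a}$ rather than $n^{-1}$.

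**KEYWORDS:** Correlated noise; Group sparsity; Kernel methods; Linear discriminant analysis; Minimax estimation

## 1. Introduction

Consider $n$ independent subjects, each with a predictor $x_i\in\mathbb R^p$ and a vector of categorical responses $\boldsymbol y_i\in\mathcal C=[c_1]\times\cdots\times[c_M]$. The multivariate linear discriminant analysis model is

$$x_i\mid \boldsymbol y_i\sim \mathrm N_p\{g_*(\boldsymbol y_i),\Sigma_*\},\qquad \Omega_*=\Sigma_*^{-1}. \tag{1}$$

Jin, Zhang, and Molstad (2025), henceforth JZM, estimate $g_*$ by group-penalized kernel regression. When only $s$ components of $g_*$ are nonzero, their Theorem 1 bounds the average error over the observed category combinations, and their Theorem 2 bounds the error at any one combination. Both theorems take $\Omega_*$ as known, with eigenvalues bounded away from zero and infinity. In gene expression studies, however, $p$ is much larger than $n$, the predictors are strongly correlated, and $\Omega_*$ cannot be estimated without further structure.

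Much is known when the noise is white. Lounici et al. (2011) gave upper and lower bounds under group sparsity. Leading constants are known for scalar groups (Donoho et al. 1992) and for long groups (Donoho, Johnstone, and Montanari 2013). Coordinatewise thresholding remains valid under correlation (Johnstone and Silverman 1997), but gains nothing from it.

Results that do exploit correlation impose a form on it. Kotekal and Gao (2025) found the minimax rate for a sparse mean under equicorrelation. Wang et al. (2017) and Bing, Ning, and Xu (2022) studied multivariate regression with latent factors. Closest in method to our second estimator is the RUV-inverse procedure of Gagnon-Bartsch, Jacob, and Speed (2013), which adjusts for all residual directions but requires variables known to carry no signal. Under (1), Deng, Zhang, and Molstad (2024) studied a different estimand, the discriminant coefficients.

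In this article, we determine how much of an unknown, unstructured covariance can be exploited when estimating $g_*$. Theorem 1 improves the bounds of JZM without knowledge of $\Omega_*$. Theorems 2 and 3 identify the best attainable noise level. To our knowledge, even its order was not previously known for a general spectrum. The lower bound rests on a Gaussian comparison inequality (Lemma S.2) whose accuracy does not depend on the eigenvalues of $\Sigma_*$.

## 2. Kernelized Discriminant Analysis

### 2.1. Model and Estimand

As in JZM, we condition on the responses and take the uninformative predictors to have mean zero. Write the $n\times p$ data matrix as $X=M_*+E$, where $M_*$ has rows $g_*(\boldsymbol y_i)^\top$ and $p\ge2$. For a positive semidefinite kernel $k$, let $K$ be the $n\times n$ matrix with entries $k(\boldsymbol y_i,\boldsymbol y_j)$. Let $d=\operatorname{rank}(K)$ and $\nu=n-d$.

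*Assumption 1.* The columns of $M_*$ belong to the column space of $K$, and vanish outside a set $\mathcal S$ of size $s\ge1$.

Let $K^\dagger$ be the kernel matrix of the $\widetilde n$ distinct observed combinations, whose counts are $n_1,\dots,n_{\widetilde n}$. JZM assume that $K^\dagger$ is nonsingular. In that case the first part of Assumption 1 is automatic and $d=\widetilde n$. It also holds for a singular kernel if the components of $g_*$ belong to its reproducing kernel Hilbert space.

Define $h_{\boldsymbol v}=K^+\{k(\boldsymbol y_i,\boldsymbol v)\}_{i=1}^n$ and the kernel interpolant $g^\circ(\boldsymbol v)=M_*^\top h_{\boldsymbol v}$. This equals $g_*(\boldsymbol v)$ at every observed $\boldsymbol v$. Elsewhere, $\|g^\circ(\boldsymbol v)-g_*(\boldsymbol v)\|_2$ is the approximation error in Theorem 2 of JZM.

Given weights $w_{\boldsymbol v}\geq0$, let $H\ne0$ have a row $\sqrt{w_{\boldsymbol v}}\,h_{\boldsymbol v}^\top$ for each positive weight, and let $B_*=HM_*$. Rescaling the rows of an estimator $\widehat B$ gives an estimator $\widehat g$ with

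$$\|\widehat B-B_*\|_F^2=\sum_{\boldsymbol v}w_{\boldsymbol v}\|\widehat g(\boldsymbol v)-g^\circ(\boldsymbol v)\|_2^2 .$$

The in-sample error puts weight $1/\widetilde n$ on each observed combination. The out-of-sample error puts all weight on one $\boldsymbol v\in\mathcal C$.

Let $\lambda_1\ge\cdots\ge\lambda_d$ be the leading eigenvalues of $H^\top H$. For the in-sample error with nonsingular $K^\dagger$, these are the numbers $1/(\widetilde n n_i)$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $B_j$ for the $j$th column of $B$, and $\|B\|_{1,2}=\sum_j\|B_j\|$.

### 2.2. The Effective Noise Level

Let $\varphi_1\ge\cdots\ge\varphi_p>0$ be the eigenvalues of $\Sigma_*$, and let $\mathrm{df}(\gamma)=\sum_i\varphi_i/(\varphi_i+\gamma)$. For $0<m<p$, let $\gamma_m$ solve $\mathrm{df}(\gamma_m)=m$, and define

$$\xi(m)=\frac{m\gamma_m}{p}=\frac1p\sum_{i=1}^p\frac{\varphi_i\gamma_m}{\varphi_i+\gamma_m}. \tag{2}$$

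The function $\xi$ decreases from the average variance $\operatorname{tr}(\Sigma_*)/p$. The same expression describes the error of randomized low-rank approximation (Dereziński et al. 2020). For integers $0\le r<m$,

$$\frac1p\sum_{i>\lceil m\rceil}\varphi_i\le\xi(m)\le\frac{m}{m-r}\cdot\frac1p\sum_{i>r}\varphi_i. \tag{3}$$

The left inequality holds because $p\xi(m)=\sum_i\varphi_i(1-u_i)$ for numbers $u_i\in[0,1]$ that sum to $m$. The right follows from $m\le r+\sum_{i>r}\varphi_i/\gamma_m$.

To describe the dependence on $H$, put $L=\log(p/s)$ and $\psi(b)=b-\log(1+b)$, and define

$$\mathcal E=\sum_i\lambda_i,\qquad \mathcal D=\max\Big\{\sum_i\lambda_ib_i:\ b_i\ge0,\ \sum_i\psi(b_i)\le2L\Big\},\qquad \Psi=\max(\mathcal E,\mathcal D).$$

For every $\eta>0$ there is a $C_\eta$ with $\psi(b)\le b\le\eta+C_\eta\psi(b)$, so

$$2L\lambda_1\le\mathcal D\le\eta\mathcal E+2C_\eta L\lambda_1. \tag{4}$$

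Thus $\Psi$ joins two classical white noise constants. It equals $\mathcal E$ when $\mathcal E\gg L\lambda_1$, and is asymptotic to $2L\|h_{\boldsymbol v}\|^2$ for the out-of-sample error as $L\to\infty$.

## 3. Estimation

### 3.1. A Convex Estimator

Fix $c>1$ and a grid $\Gamma\subset[0,\infty]$ that contains $\infty$ and has at most $p$ points. Put $x=\log(7|\Gamma|p^c)$.

Let $\bar X=HX$ and $W=U^\top X$, where the columns of $U$ form an orthonormal basis of the null space of $K$. The $\nu$ rows of $W$ are independent $\mathrm N_p(0,\Sigma_*)$ vectors, independent of $\bar X$. Split $W$ into $W_2$, with $\nu_2=\lceil\sqrt{\nu x}\rceil$ rows, and $W_1$, with $\nu_1=\nu-\nu_2$ rows. Let $S_l=W_l^\top W_l/\nu_l$.

Define $A_\gamma=(1+\gamma)(S_1+\gamma I)^{-1}$ and $A_\infty=I$, omitting $\gamma=0$ if $S_1$ is singular. Let $\mathcal A$ collect the columns of $A_\gamma$ for all $\gamma\in\Gamma$. With $t_H=\|H\|_F+\|H\|\sqrt{2x}$, our first estimator is

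$$\widehat B\in\arg\min_B\Big\{\|B\|_{1,2}:\ \|(\bar X-B)a\|\le\tfrac54t_H(a^\top S_2a)^{1/2}\ \text{ for all }a\in\mathcal A\Big\}. \tag{5}$$

This is a grouped Dantzig selector (Candès and Tao 2007) with many contrasts, in the spirit of Juditsky and Nemirovski (2020). Because all constraints are imposed together, we need neither select $\gamma$ nor know $s$.

### 3.2. An Estimator with the Optimal Constant

Let $P$ be the orthogonal projection onto the null space of $W_1$. Let $\mathcal T_s$ keep the $s$ columns of largest norm and set the others to zero. Starting from zero, run the hard thresholding iteration (Blumensath and Davies 2009)

$$B^{(l+1)}=\mathcal T_s\{B^{(l)}+(\bar X-B^{(l)})P\}. \tag{6}$$

Let $\bar B$ be a limit point, or zero if there is none, and put $\widetilde X=\bar B+(\bar X-\bar B)P$. Using the block James–Stein rule $J_t(y)=(1-t^2/\|y\|^2)_+\,y$ (Cai 1999), define

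$$\widehat B^+=\mathcal T_s(\check B),\qquad \check B_j=J_{\widehat t_j}(\widetilde X_j),\qquad \widehat t_j^{\,2}=(PS_2P)_{jj}(\mathcal E+\mathcal D). \tag{7}$$

This estimator uses $s$, but no information about $\Sigma_*$.

## 4. Computation

One singular value decomposition of $W_1$ gives $P$ and every $A_\gamma$. Problem (5) is a second-order cone program, and is always feasible at $B=\bar X$. The proof of Proposition 1 shows that (6) approaches its statistical accuracy at a geometric rate. By the Lagrange conditions, the maximum defining $\mathcal D$ is attained at

$$b_i^*=\frac{\zeta\lambda_i}{1-\zeta\lambda_i}, \tag{8}$$

where $\zeta\in(0,1/\lambda_1)$ solves the monotone scalar equation $\sum_i\psi(b_i^*)=2L$.

## 5. Theoretical Properties

### 5.1. Arbitrary Covariance

Let $\Omega_\gamma=(1+\gamma)(\Sigma_*+\gamma I)^{-1}$, with $\Omega_\infty=I$. Define $\omega_\gamma^2=\max_j(\Omega_\gamma\Sigma_*\Omega_\gamma)_{jj}$ and

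$$\kappa_\gamma=\inf\big\{\operatorname{tr}(\Delta\Omega_\gamma\Delta^\top):\ \|\Delta\|_F=1,\ \|\Delta_{\mathcal S^c}\|_{1,2}\le\|\Delta_{\mathcal S}\|_{1,2}\big\},$$

where $\Delta$ has the dimensions of $B_*$.

*Theorem 1* (Mean estimation with unknown covariance). There is an absolute constant $C_0$ such that, if Assumption 1 holds and $\nu\ge C_0x$, then with probability at least $1-p^{1-c}$,

$$\|\widehat B-B_*\|_F\le15\,\sigma_\nu\sqrt s\,\big(\|H\|_F+\|H\|\sqrt{2x}\big),$$

where

$$\sigma_\nu=\min\Big\{\frac{\omega_\gamma}{\kappa_\gamma}:\ \gamma\in\Gamma,\ \mathrm{df}(\gamma)\le\frac{\nu}{C_0}\Big\}\le\max_j(\Sigma_*)_{jj}^{1/2}.$$

The conditions involving $\nu$ serve only to learn the covariance. If it is known and we set $S_1=S_2=\Sigma_*$, the same proof applies without them.

For the in-sample error with nonsingular $K^\dagger$, Theorem 1 gives

$$\frac{225\,s\,\sigma_\nu^2}{\widetilde n}\bigg\{\Big(\sum_i\frac1{n_i}\Big)^{1/2}+\Big(\frac{2x}{n_{\min}}\Big)^{1/2}\bigg\}^2,\qquad x\le5c\log p. \tag{9}$$

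To compare, evaluate the restricted eigenvalue of JZM at a matrix whose only nonzero column is a least eigenvector of $K^\dagger$. This shows that it is at most $\varphi_{\min}(K^\dagger)^2\omega_0^2/\widetilde n$, so the bound in their Theorem 1 is at least

$$\frac{36\,s\,\|\Sigma_*\|}{\widetilde n\,n_{\min}}\cdot\frac{n_{\max}}{n_{\min}}\bigg\{\frac{\|K^\dagger\|_F+\|K^\dagger\|\sqrt{2c\log p}}{\varphi_{\min}(K^\dagger)}\bigg\}^2. \tag{10}$$

Hence (9) never exceeds an absolute multiple of (10). It removes the imbalance ratio and the conditioning of the kernel, and replaces $\|\Sigma_*\|$ with $\sigma_\nu^2$. Out of sample, Theorem 1 gives

$$\|\widehat g(\boldsymbol v)-g_*(\boldsymbol v)\|\le\|g^\circ(\boldsymbol v)-g_*(\boldsymbol v)\|+15\sigma_\nu\sqrt s\,\|h_{\boldsymbol v}\|(1+\sqrt{2x}).$$

The next result shows that $\sigma_\nu^2$ can be far below the marginal variances.

*Corollary 1* (Delocalized correlation). Let $\gamma\in\Gamma\cap(0,\infty)$ satisfy $m=\mathrm{df}(\gamma)\le\nu/C_0$. If the diagonal entries of $\Sigma_*(\Sigma_*+\gamma I)^{-1}$ are at most $\mu m/p$, and $8s\mu m\le p$, then $\sigma_\nu^2\le4\mu\,\xi(m)$.

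### 5.2. The Optimal Error

We now let every quantity except $c$ depend on $n$.

*Assumption 2.* As $n\to\infty$, $\log p=o(n)$, $n=o(p)$, $s=o(p)$, and $\liminf\nu/n>0$.

*Proposition 1* (Decoupling of the predictors). Suppose Assumptions 1 and 2 hold. In Section 3.2, replace $P$ with any symmetric matrix $A$ that is a function of $(\Sigma_*,W_1)$. If $\delta=\max_{|T|\le4s}\|(I-A)_{TT}\|\to0$ in probability, then, uniformly in $g_*$,

$$\|\widehat B^+-B_*\|_F^2\le\{1+o_P(1)\}\,s\,\Psi\max_j(A\Sigma_*A)_{jj}.$$

To study each spectrum separately, we take the eigenvectors to be generic.

*Assumption 3.* $\Sigma_*=O^\top\operatorname{diag}(\varphi_1,\dots,\varphi_p)O$, where the positive eigenvalues are arbitrary and $O$ is an unobserved, uniformly distributed orthogonal matrix.

*Theorem 2* (Upper bound). Suppose Assumptions 1–3 hold, and fix $\epsilon\in(0,1)$. With probability tending to one, uniformly in $g_*$,

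$$\|\widehat B^+-B_*\|_F^2\le(1+\epsilon)\,s\,\Psi\,\xi\{(1-\epsilon)\nu\}.$$

*Theorem 3* (Lower bound). Suppose Assumptions 2 and 3 hold, and either (a) $d=o(n)$ or (b) $\liminf\mathcal E/(n\lambda_1)>0$. Fix $\epsilon\in(0,1)$. Then

$$\inf_{\widetilde B}\ \sup_{g_*}\ \Pr\Big[\|\widetilde B-B_*\|_F^2\ge(1-\epsilon)\,s\,\Psi\,\xi\{(1+\epsilon)\nu\}\Big]\to1.$$

The infimum includes estimators that know $s$ and all the eigenvalues. The supremum is over $g_*$ that satisfy Assumption 1 and $g_*=g^\circ$.

For the in-sample error with nonsingular $K^\dagger$, we have $\mathcal E/\lambda_1\ge\widetilde n^2/n$. Every subsequence then has a further subsequence satisfying (a) or (b), so Theorem 3 needs neither condition in this case.

The upper bound uses $O$ only through events that do not involve $g_*$. It therefore holds uniformly over a deterministic set of rotations whose measure tends to one. The lower bound applies to the worst case over any such set.

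Suppose that $\limsup_n\xi\{(1-\epsilon)\nu\}/\xi\{(1+\epsilon)\nu\}\to1$ as $\epsilon\to0$. Then the two theorems identify the minimax squared error, in probability, as

$$\{1+o(1)\}\,s\,\Psi\,\xi(\nu). \tag{11}$$

This condition holds in each of the following examples.

*Bounded eigenvalues.* Under the eigenvalue assumption of JZM, (3) gives $\xi(\nu)\sim\operatorname{tr}(\Sigma_*)/p$, the arithmetic mean of the eigenvalues. If $\Omega_*$ is known, the harmonic mean $p/\operatorname{tr}(\Omega_*)$ is attainable (Section S.4). Treating $\Omega_*$ as known thus understates the optimal error by at least the ratio of these means.

*Latent factors.* Suppose that $r=o(n)$ leading eigenvalues are arbitrary and the rest are bounded away from zero and infinity. Then (3) gives $\xi(\nu)\sim p^{-1}\sum_{i>r}\varphi_i$. The factors cost nothing asymptotically, whether they are weak or strong, and $r$ need not be estimated.

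*Polynomial decay.* Let $\varphi_i=p\,i^{-a}$ with $a>1$, so the average variance is of constant order. Comparing $\mathrm{df}(\gamma)$ with an integral gives

$$\xi(\nu)\sim\Big\{\frac{\pi/a}{\sin(\pi/a)}\Big\}^a\nu^{1-a}.$$

With balanced counts and nonsingular $K^\dagger$, the optimal in-sample error has order $s(\widetilde n+L)n^{-a}$. The white noise rate at the same average variance is $s(\widetilde n+L)n^{-1}$.

## 6. Discussion

Residual variation within category combinations can remove a substantial part of the noise in estimates of $g_*$, even when $\Omega_*$ cannot be estimated. Formula (11) quantifies how much. Several questions remain. Our lower bound concerns generic eigenvectors, and special structure such as a sparse precision matrix may permit smaller errors. We have not determined the leading constant when $n$ is proportional to $p$, or for the out-of-sample error when $d$ is proportional to $n$. Finally, our guarantees are for (5) and (7), and do not cover the jointly penalized likelihood estimators of JZM.

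## Supplementary Materials

Below, $C$ and $c'$ denote positive constants that may change from line to line. We use standard tail bounds for chi-squared variables and for singular values of Gaussian matrices. We also use

$$\Pr\{\|Az\|>\|A\|_F+\|A\|\sqrt{2x}\}\le e^{-x}\qquad\text{for }z\sim\mathrm N(0,I). \tag{S.1}$$

### S.1. Proofs of Theorem 1 and Corollary 1

Write $\sigma(a)^2=a^\top\Sigma_*a$, and take $C_0$ large, so that $\nu_1\ge\nu/2$ and $\nu_2\ge\sqrt{C_0}\,x$. Given $W_1$, each $a\in\mathcal A$ satisfies

$$\|(\bar X-B_*)a\|\le t_H\sigma(a),\qquad \tfrac45\sigma(a)\le(a^\top S_2a)^{1/2}\le\tfrac65\sigma(a),$$

except with probability $3e^{-x}$. When these hold for all $a$, the matrix $B_*$ is feasible in (5). Then $\Delta=\widehat B-B_*$ satisfies $\|\Delta_{\mathcal S^c}\|_{1,2}\le\|\Delta_{\mathcal S}\|_{1,2}$, and

$$\|\Delta\|_{1,2}\le2\sqrt s\|\Delta\|_F,\qquad\|\Delta a\|\le\tfrac52t_H\sigma(a)\quad(a\in\mathcal A). \tag{S.2}$$

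Fix a finite $\gamma\in\Gamma$ with $\mathrm{df}(\gamma)\le\nu/C_0$. Put $R=(\Sigma_*+\gamma I)^{-1/2}$, $D=R\Sigma_*R$, and

$$F=R(S_1-\Sigma_*)R=D^{1/2}(Z^\top Z/\nu_1-I)D^{1/2},$$

where $Z$ is a standard Gaussian matrix. Here $\|D\|\le1$ and $\operatorname{tr}D=\mathrm{df}(\gamma)$. For such $D$, when $x\geq1$ and $\operatorname{tr}D+x\le\nu_1$, Koltchinskii and Lounici (2017) show that $\|F\|\le C\{(\operatorname{tr}D+x)/\nu_1\}^{1/2}$ except with probability $e^{-x}$. Hence $\|F\|\le1/2$, and

$$A_\gamma=(1+\gamma)R(I+F)^{-1}R\succeq\tfrac23\Omega_\gamma.$$

Fix $j$, let $u=(1+\gamma)Re_j$, and let $b$ be the unit vector along $D^{1/2}u$. Note that $\|D^{1/2}u\|\le\omega_\gamma$. We have $Z^\top Zb=\|Zb\|^2b+\|Zb\|z$, where $z$ is standard normal on $b^\perp$. Except with probability $3e^{-x}$, therefore,

$$\frac{\|Fu\|}{\|D^{1/2}u\|}\le\Big|\frac{\|Zb\|^2}{\nu_1}-1\Big|+\frac{\|Zb\|(\sqrt{\operatorname{tr}D}+\sqrt{2x})}{\nu_1}\le\frac12.$$

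It follows that

$$\sigma(A_\gamma e_j)=\|D^{1/2}(I+F)^{-1}u\|\le\|D^{1/2}u\|+2\|Fu\|\le2\omega_\gamma.$$

Both conclusions about $A_\gamma$ are trivial for $\gamma=\infty$. Over all $\gamma$ and $j$, the total failure probability is at most $7p|\Gamma|e^{-x}=p^{1-c}$. By (S.2),

$$\tfrac23\kappa_\gamma\|\Delta\|_F^2\le\operatorname{tr}(\Delta A_\gamma\Delta^\top)\le\|\Delta\|_{1,2}\max_j\|\Delta A_\gamma e_j\|\le10\sqrt s\,t_H\omega_\gamma\|\Delta\|_F.$$

Minimizing over $\gamma$ proves the error bound. Taking $\gamma=\infty$, where $\kappa_\infty=1$, gives the bound on $\sigma_\nu$.

For the corollary, $\omega_\gamma/\kappa_\gamma$ is unchanged if $\Omega_\gamma$ is rescaled to $I-D$. After this rescaling, $(I-D)\Sigma_*(I-D)\preceq\gamma D$ gives $\omega_\gamma^2\le\mu\xi(m)$. On the cone defining $\kappa_\gamma$,

$$\operatorname{tr}(\Delta D\Delta^\top)\le\max_jD_{jj}\,\|\Delta\|_{1,2}^2\le\tfrac12\|\Delta\|_F^2,$$

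so $\kappa_\gamma\ge1/2$. ∎

### S.2. Proof of Proposition 1

Condition on $(\Sigma_*,W_1)$. Put $v_j=(A\Sigma_*A)_{jj}$, $t_j^2=v_j(\mathcal E+\mathcal D)$, and $t=\max_jt_j$. Since $\log p=o(\nu_2)$, we have $\max_j|\widehat t_j-t_j|=o_P(t)$. The columns of $Z=(\bar X-B_*)A$ satisfy $Z_j\sim\mathrm N(0,v_jHH^\top)$. We will not need them to be independent.

By (8), $\zeta(\mathcal E+\mathcal D)=\sum_ib_i^*\ge2L$, and $\mathrm E\exp(\zeta\|Hz\|^2/2)=\prod_i(1+b_i^*)^{1/2}$ for standard normal $z$. Markov's inequality gives $\Pr\{\|Z_j\|^2>(1+u)t_j^2\}\le e^{-(1+u)L}$ for $u\ge0$. Integrating,

$$\mathrm E\sum_{j=1}^p(\|Z_j\|^2-t_j^2)_+\le st^2/L=o(st^2). \tag{S.3}$$

Let $\|N\|_{(l)}$ be the largest Frobenius norm of $l$ columns of $N$. By (S.3), $\|Z\|_{(2s)}=O_P(\sqrt s\,t)$.

*The iteration.* For any $N$, we have $\|\mathcal T_s(B_*+N)-B_*\|_F\le2\|N\|_{(2s)}$. Indeed, on the union of their supports, $\mathcal T_s(B_*+N)$ is at least as close to $B_*+N$ as $B_*$ is. The argument of $\mathcal T_s$ in (6) equals $B_*+Z+(B^{(l)}-B_*)(I-A)$, so

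$$\|B^{(l+1)}-B_*\|_F\le2\|Z\|_{(2s)}+2\delta\|B^{(l)}-B_*\|_F.$$

When $\delta\le1/4$, the iterates are bounded and $\|\bar B-B_*\|_F\le4\|Z\|_{(2s)}$. Consequently, $\|\widetilde X-B_*-Z\|_{(s)}\le\delta\|\bar B-B_*\|_F=o_P(\sqrt s\,t)$.

*The shrinkage step.* The map $J_t(y)$ is 2-Lipschitz in each of $t$ and $y$. Thus the matrix $B^\circ$ with columns $J_{t_j}(B_{*j}+Z_j)$ satisfies $\|\check B-B^\circ\|_{(s)}=o_P(\sqrt s\,t)$. Since $\|J_t(y)\|^2\le(\|y\|^2-t^2)_+$, (S.3) gives $\|B^\circ_{\mathcal S^c}\|_F=o_P(\sqrt s\,t)$.

The columns in $\mathcal S$ that $\mathcal T_s$ discards from $\check B$ can be matched with retained columns outside $\mathcal S$ of no smaller norm. Hence

$$\|\widehat B^+-B_*\|_F\le\|(\check B-B_*)_{\mathcal S}\|_F+\sqrt2\|\check B_{\mathcal S^c}\|_{(s)}\le\|(B^\circ-B_*)_{\mathcal S}\|_F+o_P(\sqrt s\,t).$$

For $j\in\mathcal S$, write $b=B_{*j}$, $z=Z_j$, $y=b+z$, and $a=\min(1,t_j^2/\|y\|^2)$. Let $u$ be a fixed unit vector with $b=\|b\|u$. Using $a\|y\|^2\le t_j^2$ and $a\|b\|\le t_j+\|z\|$,

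$$\begin{aligned}\|B^\circ_j-b\|^2=\|z-ay\|^2&\le(1-a)\|z\|^2+a(t_j^2-\|z\|^2)+2a|z^\top b|\\&\le v_j\Psi+\big|\|z\|^2-v_j\mathcal E\big|+2(t_j+\|z\|)|z^\top u|.\end{aligned}$$

The last two terms have expectation at most $Cv_j\sqrt{\lambda_1\Psi}\le Cv_j\Psi/\sqrt L$, by (4). Sum over $\mathcal S$, apply Markov's inequality, and use $t^2\le2\Psi\max_jv_j$. ∎

### S.3. Distance to a Random Span

Let $\rho_m$ be the squared distance from an $\mathrm N_p(0,\Sigma_*)$ vector to the span of $m$ independent copies. Its law depends only on the eigenvalues. If $P_m$ projects onto the orthogonal complement of that span, and $g$ is an independent standard normal vector, then

$$g^\top P_m\Sigma_*P_mg\overset{d}{=}\rho_m, \tag{S.4}$$

because $P_m\Sigma_*P_m$ and $\Sigma_*^{1/2}P_m\Sigma_*^{1/2}$ have the same eigenvalues.

*Lemma S.1.* Let $\eta\in(0,1)$ and $(1+\eta)m<p$. With probability at least $1-Ce^{-c'm}$, where the constants depend only on $\eta$,

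$$m\gamma_{(1+\eta)m}\le\rho_m\le m\gamma_{(1-\eta)m}.$$

*Proof.* We use the convex Gaussian min-max theorem (Thrampoulidis, Oymak, and Hassibi 2015). Let $Z$, $g$, and $\bar h$ have independent standard normal entries. For $w$ and $u$ ranging over compact convex sets, define

$$\Phi=\min_w\max_uw^\top Zu,\qquad\phi=\min_w\max_u\{\|w\|g^\top u+\|u\|\bar h^\top w\}.$$

The theorem states that $\Pr(\Phi<a)\le2\Pr(\phi\le a)$ and $\Pr(\Phi>a)\le2\Pr(\phi\ge a)$ for every $a$.

Take $\|\Sigma_*^{-1/2}u\|\le1$, and take $w=(1,w')$ with $w'$ in a centered ball of $\mathbb R^m$ whose radius tends to infinity. Write $\bar h=(h_0,h)$. By monotone limits, the two inequalities hold for $\Phi=\sqrt{\rho_m}$ and

$$\phi=\inf_{r\ge0}\max_u\big\{\sqrt{1+r^2}\,g^\top u+\|u\|(h_0-r\|h\|)\big\}.$$

Given $\gamma$, let $D=\Sigma_*(\Sigma_*+\gamma I)^{-1}$, $\alpha=g^\top Dg$, and $\beta=\|Dg\|^2<\alpha$. For either $\gamma=\gamma_{(1\pm\eta)m}$, the event

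$$|\alpha-\mathrm{df}(\gamma)|\le\eta m/3,\qquad\big|\|h\|^2-m\big|\le\eta m/3,\qquad|h_0|\le\eta\sqrt m/6$$

has probability at least $1-Ce^{-c'm}$. We work on this event.

For $\gamma=\gamma_{(1+\eta)m}$, choose the feasible vector $u=\{\gamma/(\alpha-\beta)\}^{1/2}Dg$ and minimize over $r$. This gives

$$\phi\ge\Big(\frac{\gamma}{\alpha-\beta}\Big)^{1/2}\Big[\{\alpha(\alpha-\beta)+(\alpha-\|h\|^2)\beta\}^{1/2}-|h_0|\sqrt\beta\Big].$$

Apply $\sqrt{a+b}\ge\sqrt{(1-\vartheta)a}+\sqrt{\vartheta b}$ with $\vartheta=h_0^2/(\alpha-\|h\|^2)\le\eta/12$. We obtain $\phi\ge\{(1-\vartheta)\gamma\alpha\}^{1/2}>\sqrt{m\gamma}$.

For $\gamma=\gamma_{(1-\eta)m}$, splitting $g=Dg+(I-D)g$ shows that every feasible $u$ satisfies

$$g^\top u\le\sqrt\beta\,\|u\|+\sqrt{\gamma(\alpha-\beta)}.$$

Let $m'=(1-\eta/3)m$ and choose $1+r^2=m'/(\alpha-\beta)$. The resulting coefficient of $\|u\|$ is at most $\sqrt{1+r^2}\,\{\sqrt\beta+|h_0|-\sqrt{m'-\alpha+\beta}\}$. This is nonpositive, because $\sqrt{m'-\alpha+\beta}-\sqrt\beta\ge(m'-\alpha)/(2\sqrt m)\ge\eta\sqrt m/6$. Hence $\phi\le\sqrt{m'\gamma}<\sqrt{m\gamma}$. ∎

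### S.4. Proof of Theorem 2

Under Assumption 3, $I-P$ is distributed as the projection onto the row space of a $\nu_1\times p$ standard Gaussian matrix $Z$. For that projection, $\|(I-P)_{TT}\|\le\|Z_T\|^2/\varphi_{\min}(ZZ^\top)$. A union bound over $T$ gives

$$\delta=O_P\big[\{\nu+s\log(ep/s)\}/p\big]=o_P(1).$$

By rotation invariance, $(P\Sigma_*P)_{jj}$ has the law of $g^\top P\Sigma_*Pg/\|g\|^2$. Use (S.4), Lemma S.1, and a union bound over $j$, which is permitted because $\log p=o(\nu_1)$. With probability tending to one,

$$\max_j(P\Sigma_*P)_{jj}\le(1-\eta)^{-2}\xi\{(1-\eta)\nu_1\}.$$

Since $\nu_1\sim\nu$ and $\xi$ is decreasing, Proposition 1 with small $\eta$ proves the theorem. ∎

For the claim about known $\Omega_*$ with bounded eigenvalues, take $A=p\Omega_*/\operatorname{tr}(\Omega_*)$. Concentration on the sphere gives $\Pr(|u^\top Au-1|>\eta)\le2e^{-c'p}$ for each unit vector $u$. Nets for all supports of size $4s$ contain $e^{o(p)}$ points in total, so $\delta=o_P(1)$. Since $A\Sigma_*A=\{p/\operatorname{tr}(\Omega_*)\}A$, Proposition 1 gives the claim.

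### S.5. A Gaussian Comparison Inequality

Under Assumption 3, let $f$ be the density of $E$ after integrating out $O$. Fix a column $e=E_j$ and a set of rows $\mathcal I$. Let $\mathcal R$ consist of all entries of $E$ other than $e_{\mathcal I}$. Put $G=EE^\top$ and $G_-=G-ee^\top$.

Define a second density $f_0$ as follows. The law of $\mathcal R$ is unchanged, and the density of $e_{\mathcal I}$ given $\mathcal R$ is proportional to $\exp(-p\,e^\top G_-^{-1}e/2)$. This conditional law is normal, with covariance

$$V=\{p(G_-^{-1})_{\mathcal{II}}\}^{-1}.$$

*Lemma S.2.* There is an absolute constant $C$ such that, if $1\le|\mathcal I|\le k\le n\le p/20$, then for every spectrum and every measurable $\phi$ with values in $[0,1]$,

$$\big|\{\mathrm E_f\phi(E)\}^{1/k}-\{\mathrm E_{f_0}\phi(E)\}^{1/k}\big|\le C\sqrt{n/p}.$$

*Proof.* Differentiation gives $\nabla\log f=-E\bar\Omega$, where $\bar\Omega=\mathrm E(\Omega_*\mid E)$. The posterior law of $\Omega_*$ is invariant under reflection in any eigenvector of $E^\top E$, so each such vector is an eigenvector of $\bar\Omega$. This fact is familiar from rotation-invariant covariance estimation (Bun, Bouchaud, and Potters 2017). The singular value decomposition of $E$ then shows that $N=E\bar\Omega E^\top$ commutes with $G$, and that

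$$\nabla\log f=-NG^{-1}E.$$

The matrix $N$ is unchanged by right rotations of $E$, so it is a function of $G$.

Whatever the spectrum, $E\Omega_*E^\top$ is Wishart with $p$ degrees of freedom and identity scale. Since $N$ is its conditional expectation, Jensen's inequality gives

$$\big(\mathrm E\|N-pI\|^{2k}\big)^{1/(2k)}\le C\sqrt{np}. \tag{S.5}$$

By right rotation invariance, $v=G^{-1/2}e$ is independent of $G$, and is distributed as $n$ coordinates of a uniform unit vector in $\mathbb R^p$. Let $\ell=\|v\|^2$. Then $\ell/(1-\ell)$ is a ratio of independent $\chi^2_n$ and $\chi^2_{p-n}$ variables, so its $L^{2k}$ norm is at most $Cn/p$. From $G_-=G^{1/2}(I-vv^\top)G^{1/2}$, we obtain $G_-^{-1}e=G^{-1/2}v/(1-\ell)$ and

$$(1-\ell)\bar V\preceq V\preceq\bar V,\qquad\text{where }\bar V=\{p(G^{-1})_{\mathcal{II}}\}^{-1}. \tag{S.6}$$

Let $q=f/f_0$. Because $N$ and $G$ commute, the gradient of $\log q$ in $e_{\mathcal I}$ is

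$$\nabla_{\mathcal I}\log q=-\big[G^{-1/2}\{N-p(1-\ell)^{-1}I\}v\big]_{\mathcal I}.$$

The matrix $R=(p\bar V)^{1/2}(G^{-1/2})_{\mathcal I\cdot}$ has at most $k$ rows, which are orthonormal, and is a function of $G$. By (S.6),

$$\|V^{1/2}\nabla_{\mathcal I}\log q\|\le p^{-1/2}\big\|R\{N-p(1-\ell)^{-1}I\}v\big\|.$$

Given $(G,\ell)$, the direction of $v$ is uniform in $\mathbb R^n$. The conditional $L^k$ norm of the right side is therefore at most

$$C\{k\ell/(np)\}^{1/2}\{\|N-pI\|+p\ell/(1-\ell)\}.$$

Together with (S.5) and the Cauchy–Schwarz inequality, this gives

$$\big(\mathrm E_f\|V^{1/2}\nabla_{\mathcal I}\log q\|^k\big)^{1/k}\le C\sqrt{kn/p}. \tag{S.7}$$

For a normal law with covariance $V$ and $k\ge1$, the Gaussian $L^k$ Poincaré inequality (Pisier 1986) states that

$$\|F-\mathrm EF\|_{L^k}\le C\sqrt k\,\big(\mathrm E\|V^{1/2}\nabla F\|^k\big)^{1/k}.$$

Apply it under $f_0$, conditionally on $\mathcal R$, to $F=q^{1/k}$. The conditional $L^k$ norm of $F$ is one, so $\|F-1\|_{L^k}\le2\|F-\mathrm EF\|_{L^k}$. Also, $\|V^{1/2}\nabla_{\mathcal I}F\|^k=k^{-k}q\|V^{1/2}\nabla_{\mathcal I}\log q\|^k$. Integrating the $k$th power over $\mathcal R$ and using (S.7),

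$$\|q^{1/k}-1\|_{L^k(f_0)}\le C\sqrt{n/p}.$$

The lemma follows from the triangle inequality for $(\phi q)^{1/k}$ and $\phi^{1/k}$ in $L^k(f_0)$. ∎

### S.6. Proof of Theorem 3

Rotating the rows of $X$ preserves the law of $E$. We may thus assume that the first $d$ rows of $M_*$ form a matrix $\theta$, that the remaining rows vanish, and that the loss is $\sum_{i,j}\lambda_i(\widetilde\theta_{ij}-\theta_{ij})^2$. Every $\theta$ with at most $s$ nonzero columns arises from a $g_*$ in the span of the functions $k(\cdot,\boldsymbol y_i)$, and this $g_*$ equals $g^\circ$. It suffices to prove the bound with $\theta$ drawn from a prior, independently of $E$.

Fix $\eta>0$, small relative to $\epsilon$. Put $\xi_+=\xi\{(1+\epsilon)\nu\}$ and $\tau^2=(1-4\eta)\xi_+$. Constants may depend on $\eta$ and on the lower limits in the assumptions, and $n$ is large. All estimates are uniform over estimators.

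*Step 1: the conditional covariance.* For $m\sim\nu$, Lemma S.1 gives

$$\Pr\{\rho_m/p<(1-\eta)\xi_+\}\le e^{-c'n}. \tag{S.8}$$

Also, $\Pr(\ell>\eta)\le e^{-c'n}$.

By the Schur complement formula, $p\bar V=E_{\mathcal I\cdot}P'E_{\mathcal I\cdot}^\top$, where $P'$ projects onto the null space of the other rows of $E$. Let $z$ and $g$ be independent standard normal vectors. Then $\bar V^{1/2}z$ has the law of $p^{-1/2}E_{\mathcal I\cdot}P'g$. By (S.4), this is the law of $(\rho_{n-|\mathcal I|}/p)^{1/2}z$ with independent factors.

The inequality of Anderson (1955) says that shifting a centered normal law, or increasing its covariance, cannot increase the probability of a symmetric convex set $\mathcal K$. With (S.6) and (S.8), it gives

$$\Pr(V^{1/2}z\in\mathcal K)\le\Pr(\tau z\in\mathcal K)+e^{-c'n}\qquad\text{if }n-|\mathcal I|\sim\nu. \tag{S.9}$$

In case (a), we also have

$$\Pr(V\succeq\tau^2I)\ge1-e^{-c'n}\qquad\text{for }\mathcal I\subseteq[d]. \tag{S.10}$$

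To see this, note that $1/(a^\top G^{-1}a)$ has the law of $\rho_{n-1}$ for every fixed unit vector $a$. Apply (S.8) on an $\eta$-net of the unit sphere of $\mathbb R^{\mathcal I}$, which has $e^{o(n)}$ points. The norm of $(G^{-1})_{\mathcal{II}}$ is at most $(1-2\eta)^{-1}$ times the maximum of its quadratic form on the net. Now (S.6) gives (S.10).

*Step 2: the case $\Psi=\mathcal E$.* Give the entries in $s$ fixed columns of $\theta$ independent $\mathrm N(0,a^2)$ priors. Fix one such column $j$ and a set $\mathcal I\subseteq[d]$ with $n-|\mathcal I|\sim\nu$.

Under $f_0$, reveal all other entries of $\theta$. The posterior law of $\theta_{\mathcal Ij}$ is then normal with covariance $(V^{-1}+a^{-2}I)^{-1}$, which tends to $V$ as $a\to\infty$. For $a$ large enough, depending on $n$ and the spectrum, Anderson's inequality and (S.9) give

$$\Pr{}_{f_0}(\widetilde\theta_{\mathcal Ij}-\theta_{\mathcal Ij}\in\mathcal K)\le\Pr(\tau z\in\mathcal K)+2e^{-c'n} \tag{S.11}$$

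for each of the finitely many pairs $(\mathcal I,\mathcal K)$ used next.

In case (b), take $\mathcal I=[d]$ and $\mathcal K=\{u:\sum_i\lambda_iu_i^2\le(1-\eta)\tau^2\mathcal E\}$. Since $\Pr(\tau z\in\mathcal K)\le\exp\{-\eta^2\mathcal E/(4\lambda_1)\}$, the bound (S.11) is at most $e^{-c'd}$. By Lemma S.2 with $k=d$, the corresponding probability under $f$ is at most $\{e^{-c'}+o(1)\}^d=o(1)$.

In case (a), let $r=\lfloor\sqrt L\rfloor$. Take the groups $\mathcal I=\{(l-1)r+1,\dots,lr\}$ for $l\le d/r$, and $\mathcal K=\{u:\|u\|^2\le(1-\eta)r\tau^2\}$. The bound (S.11) is at most $e^{-c'r}$, and Lemma S.2 with $k=r$ again gives probability $o(1)$ under $f$. All weights in group $l$ are at least $\lambda_{lr}$, and by (4),

$$\sum_lr\lambda_{lr}\ge\mathcal E-r\lambda_1=\{1-o(1)\}\Psi.$$

In either case, apply Markov's inequality to the weighted fraction of pairs $(\mathcal I,j)$ whose error lies in $\mathcal K$. The loss is at least $(1-2\eta)s\tau^2\Psi$ with probability tending to one.

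*Step 3: the case $\Psi=\mathcal D>\mathcal E$.* By (4) and $L=o(n)$, this cannot occur in case (b), so (S.10) is available. Let $b_i=(1-\eta)b_i^*$ and $\mathcal I=\{i:b_i>\eta\}$. By convexity, $\sum_i\psi(b_i)\le2(1-\eta)L$. Hence

$$|\mathcal I|\le k:=\lceil2L/\psi(\eta)\rceil\le n,\qquad t^2:=\tau^2\sum_{i\in\mathcal I}\lambda_ib_i\ge(1-2\eta)\tau^2\Psi.$$

Choose a constant $b_0$ such that $b\le(1+\eta/4)\psi(b)$ for $b>b_0$. Define a random vector $u$, supported on $\mathcal I$, with independent entries: $u_i=\tau\sqrt{b_i}$ if $b_i>b_0$, and $u_i\sim\mathrm N(0,\tau^2b_i)$ otherwise. Then $\sum_i\lambda_iu_i^2$ has mean $t^2$ and variance at most $2b_0\tau^2\lambda_1t^2=o(t^4)$.

Let $\Lambda$ be the likelihood ratio of $u+\tau z$ against $\tau z$. For $0<\alpha<1/b_0$, integration under the law of $\tau z$ gives

$$2\log\mathrm E\Lambda^{1+\alpha}=\sum_{b_i>b_0}\alpha(1+\alpha)b_i-\sum_{\eta<b_i\le b_0}\{\alpha\log(1+b_i)+\log(1-\alpha b_i)\}.$$

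As $\alpha\to0$, $-\log(1+b)-\alpha^{-1}\log(1-\alpha b)\to\psi(b)$ uniformly on $[\eta,b_0]$. So for a small fixed $\alpha$, each index contributes at most $\alpha(1+\eta/2)\psi(b_i)$, and $\log\mathrm E\Lambda^{1+\alpha}\le\alpha(1-\eta/2)L$. By Hölder's inequality, every $\phi$ with values in $[0,1]$ satisfies

$$\mathrm E\phi(u+\tau z)\le\big\{e^{(1-\eta/2)L}\,\mathrm E\phi(\tau z)\big\}^{\alpha/(1+\alpha)}. \tag{S.12}$$

The same holds for normal noise with any mean and any covariance $V\succeq\tau^2I$, because the mean and the excess noise can be absorbed into $\phi$.

We now use the independent blocks prior familiar from sparse normal means (Johnstone 2017). Form $s$ disjoint blocks of $\lfloor p/s\rfloor$ columns. Independently in each block, place a copy of $u$ in one uniformly chosen column.

Fix a block. Let $\Pr_0$ be the law of the data with this block empty, and $\Pr_j$ the law with its signal in column $j$. The other blocks follow the prior. Let $\mathcal A_j$ be the event that $\|\widetilde B_j\|\ge\eta t$ and that $\widetilde B$ has Frobenius norm at most $3t$ on the block.

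At most $9/\eta^2$ of these events can occur together. Thus, for all but a fraction $1/L$ of the columns in the block,

$$\Pr{}_0(\mathcal A_j)\le\frac{9L}{\eta^2\lfloor p/s\rfloor}=e^{-L+o(L)}.$$

For each such $j$, we make three comparisons.

1. Since $k$ is of order $L$ and $n=o(p)$, Lemma S.2 shows that $\Pr_0(\mathcal A_j)\le e^{-L+o(L)}$ also when the noise has density $f_0$.
2. Under $f_0$, apply (S.12) conditionally on $\mathcal R$ and the other signals. Jensen's inequality and (S.10) give $\Pr_j(\mathcal A_j)\le e^{-c'L}$.
3. A second use of Lemma S.2 gives $\Pr_j(\mathcal A_j)\le e^{-c'L+o(L)}=o(1)$ under $f$.

With probability tending to one, therefore, the signal column $j$ satisfies $\big|\|B_{*j}\|/t-1\big|\le\eta$ and $\mathcal A_j$ fails. The loss on the block is then at least $(1-2\eta)^2t^2$. By Markov's inequality, this holds on all but an $o_P(1)$ fraction of the blocks. The total loss is thus at least $\{1-o_P(1)\}(1-2\eta)^3s\tau^2\Psi$.

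Taking $\eta$ small enough in Steps 2 and 3 completes the proof. ∎

## References

Anderson, T. W. (1955), "The Integral of a Symmetric Unimodal Function over a Symmetric Convex Set and Some Probability Inequalities," *Proceedings of the American Mathematical Society*, 6, 170–176.

Bing, X., Ning, Y., and Xu, Y. (2022), "Adaptive Estimation in Multivariate Response Regression with Hidden Variables," *The Annals of Statistics*, 50, 640–672.

Blumensath, T., and Davies, M. E. (2009), "Iterative Hard Thresholding for Compressed Sensing," *Applied and Computational Harmonic Analysis*, 27, 265–274.

Bun, J., Bouchaud, J.-P., and Potters, M. (2017), "Cleaning Large Correlation Matrices: Tools from Random Matrix Theory," *Physics Reports*, 666, 1–109.

Cai, T. T. (1999), "Adaptive Wavelet Estimation: A Block Thresholding and Oracle Inequality Approach," *The Annals of Statistics*, 27, 898–924.

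Candès, E., and Tao, T. (2007), "The Dantzig Selector: Statistical Estimation When $p$ Is Much Larger than $n$," *The Annals of Statistics*, 35, 2313–2351.

Deng, K., Zhang, X., and Molstad, A. J. (2024), "Multi-Response Linear Discriminant Analysis in High Dimensions," *Journal of Machine Learning Research*, 25, 1–66.

Dereziński, M., Liang, F., Liao, Z., and Mahoney, M. W. (2020), "Precise Expressions for Random Projections: Low-Rank Approximation and Randomized Newton," in *Advances in Neural Information Processing Systems* (Vol. 33).

Donoho, D. L., Johnstone, I. M., Hoch, J. C., and Stern, A. S. (1992), "Maximum Entropy and the Nearly Black Object," *Journal of the Royal Statistical Society*, Series B, 54, 41–81.

Donoho, D. L., Johnstone, I. M., and Montanari, A. (2013), "Accurate Prediction of Phase Transitions in Compressed Sensing via a Connection to Minimax Denoising," *IEEE Transactions on Information Theory*, 59, 3396–3433.

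Gagnon-Bartsch, J. A., Jacob, L., and Speed, T. P. (2013), "Removing Unwanted Variation from High Dimensional Data with Negative Controls," Technical Report 820, Department of Statistics, University of California, Berkeley.

Jin, Y., Zhang, X., and Molstad, A. J. (2025), "Kernelized Discriminant Analysis for Joint Modeling of Multivariate Categorical Responses," *Journal of Computational and Graphical Statistics*, DOI: 10.1080/10618600.2025.2526412.

Johnstone, I. M. (2017), *Gaussian Estimation: Sequence and Wavelet Models*, draft monograph.

Johnstone, I. M., and Silverman, B. W. (1997), "Wavelet Threshold Estimators for Data with Correlated Noise," *Journal of the Royal Statistical Society*, Series B, 59, 319–351.

Juditsky, A., and Nemirovski, A. (2020), "On Polyhedral Estimation of Signals via Indirect Observations," *Electronic Journal of Statistics*, 14, 458–502.

Koltchinskii, V., and Lounici, K. (2017), "Concentration Inequalities and Moment Bounds for Sample Covariance Operators," *Bernoulli*, 23, 110–133.

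Kotekal, S., and Gao, C. (2025), "Sparsity Meets Correlation in Gaussian Sequence Model," *The Annals of Statistics*, 53; arXiv:2312.09356.

Lounici, K., Pontil, M., van de Geer, S., and Tsybakov, A. B. (2011), "Oracle Inequalities and Optimal Inference under Group Sparsity," *The Annals of Statistics*, 39, 2164–2204.

Pisier, G. (1986), "Probabilistic Methods in the Geometry of Banach Spaces," in *Probability and Analysis*, Lecture Notes in Mathematics (Vol. 1206), pp. 167–241, Springer.

Thrampoulidis, C., Oymak, S., and Hassibi, B. (2015), "Regularized Linear Regression: A Precise Analysis of the Estimation Error," in *Proceedings of the 28th Conference on Learning Theory*, pp. 1683–1709.

Wang, J., Zhao, Q., Hastie, T., and Owen, A. B. (2017), "Confounder Adjustment in Multiple Hypothesis Testing," *The Annals of Statistics*, 45, 1863–1894.
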